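\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\SB{\mathbb{S}}
\def\IB{\mathbb{I}}
\def\GB{\mathbb{G}}
\def\FB{\mathbb{F}}
\def\AC{\mathcal{A}}
\def\EC{\mathcal{E}}
\def\FC{\mathcal{F}}
\def\GC{\mathcal{G}}
\def\HC{\mathcal{H}}
\def\KC{\mathcal{K}}
\def\LC{\mathcal{L}}
\def\TC{\mathcal{T}}
\def\one{\mathbf{1}}
\def\hu{\hat{u}}
\def\hX{\hat{X}}
\def\hT{\hat{\Theta}}
\def\tT{\tilde{\Theta}}
\def\bT{\bar{\Theta}}
\def\vt{\vartheta}

\begin{document}

\title{A global maximum principle for stable predictive mean-field equations and applications to finance}
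\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal control, under partial information, of a fully coupled forward-backward stochastic differential equation with jumps whose coefficients depend on forecasts such as $E[Y(t+\delta)\mid\HC_t]$ and $E[Z(t+\delta)\mid\HC_t]$. The forecasters learn each part of the noise at a prescribed deterministic time, possibly never. The control set need not be convex, and the control may enter the diffusion and the jump coefficient.

We compute the first variation of the performance under needle variations and deduce a global maximum principle. We assume Lipschitz dynamics, bounded second derivatives and an $L^2$ a priori estimate. In addition we need either bounded Hessians of the Hamiltonian and of its terminal counterpart, or an $L^4$ estimate together with noise coefficients which are affine in $Z$ and its forecasts. We verify all these hypotheses for a class of weakly coupled systems. The result is applied to\\
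(i) risk taking under \emph{self-fulfilling forecasts with delayed disclosure}, and\\
(ii) a market with \emph{volatility forecasts}, in which variations on one short interval fail to detect that a control is not optimal.
\end{abstract}

\section{Introduction}\label{sec1}

The aim of this paper is to prove a global maximum principle for predictive mean-field equations. These equations were introduced by \O ksendal and Sulem \cite{OS} as a model for prices which react to what the market expects them to become. A forward stochastic differential equation (SDE) with jumps is coupled to a backward SDE (BSDE), and the coefficients of both depend on the forecast $A(t)=E[Y(t+\delta)\mid\FC_t]$. The main result of \cite{OS} is a pair of maximum principles. The sufficient one requires concavity. The necessary one assumes that the control can be perturbed additively and that the solution is differentiable along the perturbation. It says that an optimal control is a \emph{critical point} of the conditional Hamiltonian.

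In Theorem \ref{main} we replace this conclusion by a \emph{maximum} condition over an arbitrary Borel control set. We also enlarge the model: the states are vector valued, the martingale integrands may be forecast too, and the forecasts may be based on delayed or incomplete information. The price is that we need two derivatives, an a priori estimate (Definition \ref{stable}) and one of two integrability conditions. For weakly coupled systems these reduce to conditions on the coefficients alone (Theorem \ref{criteria}).

Global maximum principles with controlled diffusion go back to Peng \cite{P}. Hu \cite{H} discovered that for forward-backward systems the variable $Z$ in the Hamiltonian has to be shifted. Hu, Ji and Xue \cite{HJX} treated fully coupled Brownian systems under a smallness condition, assuming either a bounded adjoint integrand or a diffusion linear in $Z$; our two integrability conditions are modeled on theirs. Controlled jumps were first considered by Tang and Li \cite{TL}. The papers \cite{STW,WSS} use variations which leave the control unchanged at the jump times. For predictable controls of a forward SDE with finite jump intensity, Ma, Meng and Tang \cite{MMT} recently showed that the correct jump term is a full Taylor remainder and not a quadratic form. Our jump term is of their type. For mean-field and common noise models see \cite{BDL,HM,SS}, and for delay equations, with or without a decoupled BSDE, see \cite{MSWZ,L}. We do not treat general dependence on the law, distributed delays or delayed controls, so these last works are not special cases of ours. BSDEs with forecasts of $Y$ and $Z$ in the driver are due to Peng and Yang \cite{PY}.

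We know of no earlier global maximum principle for a fully coupled predictive system, even without jumps. Two features of the answer should be mentioned. First, a forecast reacts to a change in the exposure to a shock only from the time when that shock is disclosed, so the disclosure times enter the maximum condition. Second, if $Z$ is forecast, a variation at time $\tau$ changes $Z$ by an amount of order one at the \emph{earlier} times $\tau-\delta,\tau-2\delta,\dots$, and the control values at these times have to be optimized jointly. This resembles the integral Weierstrass condition for deterministic systems with delayed controls \cite{BV}. The proof uses no decoupling field. It adds up the effects of the variations over all cells of a fine partition of $[0,T]$ and identifies the limit. We illustrate the two features by\\
(i) a problem of risk taking under self-fulfilling forecasts (Section \ref{sec5.1}), and\\
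(ii) a market with volatility forecasts (Section \ref{sec5.2}).

\section{Formulation of the problem}\label{sec2}

Fix $T>0$ and put $\RB_0=\RB\setminus\{0\}$. Let $(\Omega,\FC,P)$ be the canonical space of a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N$ on $[0,T]\times\RB_0$ with intensity $dt\,\nu(d\zeta)$, where $\nu$ is $\sigma$-finite. We treat the two noises together. Let $\EC$ be the disjoint union of $\{1,\dots,d\}$ and $\RB_0$, and let $\mu$ be counting measure on the first part and $\nu$ on the second. A point $s=(\tau,e)$ of $S=[0,T]\times\EC$ is called a \emph{shock}, of Brownian or of jump type according to $e$. We write $ds=d\tau\,\mu(de)$, and $M(ds)$ stands for $dB_e(\tau)$ or for $N(ds)-ds$, respectively. For $w\in L^2(S)$ we put $M(w)=\int_Sw\,dM$. For a process $Z$ with values in $L^2(\mu;\RB^m)$ we put $Z(t)dM(t)=\int_\EC Z(t)(e)M(dt,de)$. Thus our $Z$ is the pair $(Z,K)$ of \cite{OS}.

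For a Borel set $D\subseteq S$ let $\FC_D$ be generated by the null sets and the variables $M(w\one_D)$. Disjoint sets give independent $\sigma$-algebras. The basic filtration $\FB$ is $\FC_t=\FC_{[0,t]\times\EC}$. Adapted processes which agree $dt\times P$-a.e.\ are identified, and integrands are taken in their predictable versions, so we do not display left limits. The controlled system consists of the following equations.
\begin{itemize}
\item Forward SDE in $X(t)\in\RB^n$:
\begin{equation}\label{fwd}
dX(t)=b(t,\Theta(t),u(t))dt+\sigma(t,\Theta(t),u(t))dM(t),\qquad X(0)=x_0 .
\end{equation}
\item BSDE in $Y(t)\in\RB^m$ and $Z(t)\in L^2(\mu;\RB^m)$:
\begin{equation}\label{bwd}
dY(t)=-g(t,\Theta(t),u(t))dt+Z(t)dM(t),\qquad Y(T)=h(X(T)).
\end{equation}
\item Forecasts:
\begin{equation}\label{fc}
A_j(t)=E[\Xi_j(t+\delta_j)\mid\HC^j_t],\qquad \HC^j_t=\FC_{\{s\,:\,\rho_j(s)\le t\}},\qquad j=1,\dots,\ell .
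\end{equation}
\end{itemize}
Here $\Theta=(X,Y,Z,A_1,\dots,A_\ell)$. Each $\Xi_j$ is one of the processes $X,Y,Z$. The horizon $\delta_j$ is a constant, nonnegative unless $\Xi_j=X$. If $t+\delta_j\notin[0,T]$, then $\Xi_j(t+\delta_j)$ is replaced by a given bounded random variable $L_j$. The coefficient $\sigma$ takes values in $L^2(\mu;\RB^n)$, and its restriction to $\RB_0$, the jump coefficient, is denoted by $\gamma$.

The \emph{disclosure time} $\rho_j:S\to[0,\infty]$ is any Borel function with $\rho_j(\tau,e)\ge\tau$. The choice $\rho_j=\tau$ gives $\HC^j_t=\FC_t$, the choice $\rho_j=\tau+t_0$ gives delayed information, and $\rho_j=\infty$ gives an ordinary mean-field term. Common noise and periodic reporting are also of this form. The system of \cite{OS} is the case $n=m=d=\ell=1$, $\Xi_1=Y$, $\rho_1=\tau$.

The process $\Theta$ takes values in a separable Hilbert space $V$, with generic point $\vt=(x,y,z,a_1,\dots,a_\ell)$. We write $\vt^\sharp$ for $z$ together with the forecasts of $Z$, and $\vt^\circ$ for the remaining components. Norms in $V$ and its factors are denoted by $|\cdot|$, and $\nabla$ is the gradient in the state variable. The performance functional is
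\begin{equation}
J(u)=E\Big[\int_0^Tf(t,\Theta(t),u(t))dt+\varphi(X(T))\Big]+\psi(Y(0)).
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item The coefficients are jointly measurable, $b,\sigma,g,f$ are predictable, $h,\varphi$ are $\FC_T$-measurable and $\psi$ is deterministic. In the state variable they have Lipschitz continuous Fr\'echet derivatives and are $C^2$ on every finite-dimensional affine subspace, and $b,\sigma,g,h$ are themselves Lipschitz. All these Lipschitz constants are at most $C_0$, uniformly in $(t,\omega,u)$. Moreover $h(0),\nabla\varphi(0)\in L^2(P)$ and $\varphi(0)\in L^1(P)$.
\item The control set $U$ is a Borel subset of a Polish space, and $\GB=\{\GC_t\}$ is a subfiltration of $\FB$ satisfying the usual conditions. The family $\AC$ of admissible controls consists of $\GB$-progressive $U$-valued processes $u$ for which $(b,\sigma,g,\nabla f)(\cdot,0,u)\in L^2(dt\times P)$ and $f(\cdot,0,u)\in L^1(dt\times P)$. It is closed under patching: if $u,v\in\AC$ and $O$ is a $\GB$-progressive set, then the control equal to $v$ on $O$ and to $u$ elsewhere is in $\AC$.
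\end{itemize}
No continuity in $u$ is required.

\paragraph{Problem} Find $\hu\in\AC$ such that $J(u)\le J(\hu)$ for all $u\in\AC$.

\bigskip
We next write the system as a fixed point equation. Let $k\in\{2,4\}$. The space $\SB_k$ consists of triples $(\Theta,X_T,Y_0)$, denoted simply by $\Theta$, of a predictable $V$-valued process, a random vector in $\RB^n$ and a point of $\RB^m$, with
$$\|\Theta\|_k^k=E\Big[\int_0^T|\Theta^\circ|^kdt+\Big(\int_0^T|\Theta^\sharp|^2dt\Big)^{k/2}+|X_T|^k\Big]+|Y_0|^k<\infty .$$
No relation between the components is imposed. The space $\IB_k$ of \emph{inputs} consists of $\phi=(b,\sigma,g,h)$, three predictable processes and a random vector, with
$$\|\phi\|_k^k=E\Big[\Big(\int_0^T(|b|^2+|\sigma|^2+|g|^2)dt\Big)^{k/2}+|h|^k+\one_{\{k=4\}}\int_0^T\!\!\int_{\RB_0}|\gamma|^4d\nu\,dt\Big]<\infty .$$
For $k=2$ these are Hilbert spaces and we drop the index. The same formulas define the norm of a finite family of states or inputs, if $|\cdot|^2$ is summed over the family.

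Let $\LC\phi=(\Theta,X(T),Y(0))$ be the solution of \eqref{fwd}--\eqref{fc} with the coefficients replaced by the input $\phi$ and with $x_0=0$, $L_j=0$. It exists by martingale representation, and $\LC:\IB_k\to\SB_k$ is linear and bounded (Lemma \ref{bounded}). Put
$$F(\Theta,u)=\big(b(\cdot,\Theta,u),\sigma(\cdot,\Theta,u),g(\cdot,\Theta,u),h(X_T)\big).$$
If $\Theta_*\in\SB_4$ is the solution of \eqref{fwd}--\eqref{fc} with zero coefficients, the system reads
\begin{equation}\label{fix}
\Theta=\Theta_*+\LC F(\Theta,u).
\end{equation}

\begin{definition}\label{stable}
The system is \emph{$k$-stable} if each $F(\cdot,u)$, $u\in\AC$, is a Lipschitz map from $\SB_k$ to $\IB_k$, and there is a constant $C$ such that
\begin{equation}\label{stab}
\|\Theta-\Theta'\|_k\le C\big\|\Theta-\Theta'-\kappa\LC\big(F(\Theta,u)-F(\Theta',u)\big)\big\|_k
\end{equation}
for all $\kappa\in[0,1]$ and all finite families, with a common index set, of controls $u$ in $\AC$ and of states $\Theta,\Theta'$ in $\SB_k$.
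\end{definition}
For $k=2$ it suffices to consider families with one member, and \eqref{stab} is the usual a priori estimate of the method of continuation \cite{HP,PW}.

The maximum principles are proved in Section \ref{sec3}. In Section \ref{sec4} we show that stability gives existence and uniqueness for the state and adjoint equations, and we give criteria for stability. That section does not use the theorems of Section \ref{sec3}. The applications are in Section \ref{sec5}.

\section{Solution methods for the control problem}\label{sec3}

\subsection{A sufficient maximum principle}

Assume that the system is $2$-stable, and fix $\hu\in\AC$ with state $\hT$. The \emph{Hamiltonian} and its terminal counterpart are
\begin{align*}
H(t,\vt,u)&=f(t,\vt,u)+\langle p(t),b(t,\vt,u)\rangle+\langle q(t),\sigma(t,\vt,u)\rangle+\langle\lambda(t),g(t,\vt,u)\rangle,\\
\Phi(x)&=\varphi(x)+\langle\lambda(T),h(x)\rangle .
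\end{align*}
To define the adjoint processes $p,q,\lambda$, we put, for $\alpha=(\alpha(\cdot),\alpha_T,\alpha_0)\in\SB$,
$$\bar\alpha_x(t)=\alpha_x(t)+\sum_{j:\,\Xi_j=X}\one_{[0,T]}(t-\delta_j)\,E\big[E[\alpha_{a_j}(t-\delta_j)\mid\HC^j_{t-\delta_j}]\mid\FC_t\big],$$
and we define $\bar\alpha_y$, $\bar\alpha_z$ in the same way. The \emph{adjoint system} is
\begin{equation}\label{adj}
\begin{cases}
dp(t)=-\bar\alpha_x(t)dt+q(t)dM(t), & p(T)=\alpha_T,\\
d\lambda(t)=\bar\alpha_y(t)dt+\bar\alpha_z(t)dM(t), & \lambda(0)=\alpha_0,
\end{cases}
\end{equation}
with
\begin{equation}\label{alpha}
\alpha=\big(\nabla H(\cdot,\hT,\hu),\ \nabla\Phi(\hX(T)),\ \nabla\psi(\hat Y(0))\big).
\end{equation}
It has a unique solution with $\alpha\in\SB$ (Theorem \ref{exist}), and in the setting of \cite{OS} it is the adjoint system of that paper. For an arbitrary $\alpha\in\SB$, let $p,q,\lambda$ solve \eqref{adj} and let $\Theta=\LC\phi$. The It\^o formula for $\langle p,X\rangle$ and $\langle\lambda,Y\rangle$, with a change of variable in the forecast terms, gives
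\begin{equation}\label{dual}
\langle\alpha,\LC\phi\rangle_{\SB}=\langle(p,q,\lambda,\lambda(T)),\phi\rangle_{\IB},\qquad\text{that is,}\qquad(p,q,\lambda,\lambda(T))=\LC^*\alpha .
\end{equation}

We define the excess function
\begin{equation}
W(t,\vt,v)=H(t,\hT(t)+\vt,v)-H(t,\hT(t),\hu(t))-\langle\nabla H(t,\hT(t),\hu(t)),\vt\rangle
\end{equation}
and the Taylor remainders
$$R(t,\vt)=W(t,\vt,\hu(t)),\qquad R_T(x)=\Phi(\hX(T)+x)-\Phi(\hX(T))-\langle\nabla\Phi(\hX(T)),x\rangle .$$
Similarly $R_0(y)$ is the remainder of $\psi$ at $\hat Y(0)$. The next result is the computation behind \cite[Theorem 3.1]{OS}, kept as an identity; see \cite{MY} for forward diffusions.

\begin{theorem}[Sufficient maximum principle]\label{suff}
Suppose that the system is $2$-stable. Let $u\in\AC$ have state $\Theta$, and put $\tT=\Theta-\hT$. Then
\begin{equation}\label{exact}
J(u)-J(\hu)=E\Big[\int_0^TW(t,\tT(t),u(t))dt+R_T(\tilde X(T))\Big]+R_0(\tilde Y(0)).
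\end{equation}
In particular, $\hu$ is optimal if $U$ is a convex subset of a Euclidean space, $\Phi$ and $\psi$ are concave, $H(t,\cdot,\cdot)$ is concave and differentiable, and $E\int_0^T\langle\nabla_uH(t,\hT,\hu),u-\hu\rangle dt\le0$ for all $u\in\AC$.
\end{theorem}

\dproof
We have $\tT=\LC\phi$ with $\phi=F(\Theta,u)-F(\hT,\hu)$. By \eqref{dual}, the quantity $\langle(p,q,\lambda,\lambda(T)),\phi\rangle-\langle\alpha,\tT\rangle$ vanishes. Adding it to $J(u)-J(\hu)$ gives \eqref{exact}. Under the concavity assumptions $R_T\le0$, $R_0\le0$ and $W\le\langle\nabla_uH,u-\hu\rangle$.
\fproof

\subsection{A global necessary maximum principle}

For a jump shock $s$, let $\omega+s$ and $\omega-s$ be the configurations obtained by adding and removing the point $s$. Mecke's formula \cite[Chapter 4]{LP} states that for measurable $\chi\ge0$
\begin{equation}\label{mecke}
E\int_{[0,T]\times\RB_0}\chi(s,\omega-s)N(ds)=\int_{[0,T]\times\RB_0}E[\chi(s,\omega)]ds .
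\end{equation}
Hence the substitution of $\omega+s$ for $\omega$ is well defined up to $ds\times P$-null sets. It preserves adaptedness. For a random map $G$ with $G(0)=0$, and a random function $R$ with $R(0)=0$ and $\nabla R(0)=0$, we put
\begin{equation}\label{shift}
G^s(\omega,\vt)=\begin{cases}DG(\omega,0)\vt,\\ G(\omega+s,\vt),\end{cases}\qquad
R^{[s]}(\omega,\vt)=\begin{cases}\frac12D^2R(\omega,0)(\vt,\vt)&\text{for Brownian }s,\\ R(\omega+s,\vt)&\text{for jump }s.\end{cases}
\end{equation}
We write
$$\tilde b(t,\vt,v)=b(t,\hT(t)+\vt,v)-b(t,\hT(t),\hu(t)),\qquad\tilde b(t,\vt)=\tilde b(t,\vt,\hu(t)),$$
and likewise for $\sigma$ and $g$. Also $\tilde h(x)=h(\hX(T)+x)-h(\hX(T))$.

Let $v\in\AC$. The unknowns of the \emph{response system} are a process $\theta^0=(x^0,y^0,z^0,a^0)$ on $[0,T]$ with $x^0=0$ and $y^0=0$, and for each shock $s=(\tau,e)$ a process $\theta^s=(x^s,y^s,z^s,a^s)$ on $[\tau,T]$. They are adapted and vanish outside these intervals. We let $\xi_j$ stand for $x$, $y$ or $z$ according to $\Xi_j$.
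\begin{itemize}
\item Response after the shock $s$:
\begin{equation}\label{resp1}
\begin{cases}
dx^s(t)=\tilde b^s(t,\theta^s(t))dt+\tilde\sigma^s(t,\theta^s(t))dM(t), & x^s(\tau)=\tilde\sigma(\tau,\theta^0(\tau),v(\tau))(e),\\
dy^s(t)=-\tilde g^s(t,\theta^s(t))dt+z^s(t)dM(t), & y^s(T)=\tilde h^s(x^s(T)),\\
a^s_j(t)=\one_{\{\rho_j(s)\le t\}}E[\xi^s_j(t+\delta_j)\mid\HC^j_t].
\end{cases}
\end{equation}
\item Instantaneous response:
\begin{equation}\label{resp2}
z^0(\tau)(e)=y^s(\tau),\qquad a^0_j(t)=E[\xi^0_j(t+\delta_j)\mid\HC^j_t].
\end{equation}
\end{itemize}
The equations are required for a.e.\ $s$, and we look for solutions with
$$E\int_0^T|\theta^0|^2dt+\int_SE\Big[\int_\tau^T|\theta^s|^2dt+|x^s(T)|^2\Big]ds<\infty.$$
The increment of the \emph{extended Hamiltonian} is
\begin{equation}\label{K}
\KC(\tau;v)=W(\tau,\theta^0(\tau),v(\tau))+\int_\EC\Big\{\int_\tau^TR^{[s]}(t,\theta^s(t))dt+R_T^{[s]}(x^s(T))\Big\}\mu(de).
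\end{equation}
For a Brownian shock the expression in braces takes the place of Peng's second order term. For a jump shock it takes the place of the remainder in \cite{MMT}. The process $z^0$ extends the shift of \cite{H,HJX}.

A sequence of finite Borel partitions of $[0,T]$ is called \emph{fine} if
\begin{itemize}
\item the largest Lebesgue measure $|I|$ of a cell tends to $0$, and
\item for each $j$ with $\Xi_j=Z$, the measure of the set of $t\in[0,T-\delta_j]$ such that $t$ and $t+\delta_j$ lie in different cells tends to $0$.
\end{itemize}
Fine sequences always exist. Indeed, for $i\ge1$ Dirichlet's approximation theorem gives an integer $Q\ge1$ such that every $Q\delta_j$ is within $i^{-2}$ of an integer. Divide $[0,1)$ into $i$ equal intervals and classify $t$ by the interval which contains the fractional part of $Qt$. Then both measures above are at most $2(T+1)/i$.

For a cell $I$, we let $u^I$ be the control equal to $v$ on $I$ and to $\hu$ elsewhere.

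\begin{theorem}[Global maximum principle]\label{main}
Suppose that the system is $2$-stable, let $\hu\in\AC$, and assume one of the following.
\begin{itemize}
\item[(a)] The maps $\nabla H(t,\cdot,\hu(t))$ and $\nabla\Phi$ are Lipschitz with a constant independent of $(t,\omega)$.
\item[(b)] The system is $4$-stable and $\sigma(t,\vt,u)=\sigma_1(t,\vt^\circ,u)+\sigma_2(t,u)\vt^\sharp$, with $\sigma_2(t,u)$ linear.
\end{itemize}
Then the following holds for every $v\in\AC$.
\begin{itemize}
\item[(i)] The response system has a unique solution, $\KC(\cdot;v)\in L^1(dt\times P)$, and along every fine sequence of partitions $\pi$
\begin{equation}\label{variation}
\lim\sum_{I\in\pi}\big(J(u^I)-J(\hu)\big)=E\int_0^T\KC(\tau;v)d\tau .
\end{equation}
\end{itemize}
If $\hu$ is optimal, then moreover:
\begin{itemize}
\item[(ii)] $E\int_0^T\KC(\tau;v)d\tau\le0$.
\item[(iii)] If the horizons of all forecasts of $Z$ are integer multiples of some $\delta>0$, then
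$$\sum_{i\ge0:\ \tau+i\delta\le T}E[\KC(\tau+i\delta;v)]\le0\qquad\text{for a.e. }\tau\in[0,\delta).$$
\item[(iv)] If $Z$ is not forecast, and $\GC_\tau\subseteq\HC^j_t$ whenever $\rho_j(\tau,e)\le t$, then
\begin{equation}\label{pointwise}
E[\KC(\tau;v)\mid\GC_\tau]\le0=\KC(\tau;\hu)\qquad d\tau\times P\text{-a.e.}
\end{equation}
\end{itemize}
\end{theorem}

The hypothesis on the forecasts in (iv) holds in the setting of \cite{OS}, for every $\GB$. Condition (a) is automatic if $b,\sigma,g,h$ are affine in the state, and it also holds if the adjoint processes are bounded. Condition (b) involves no adjoint processes and allows $b,g,f$ to be nonlinear in all variables.

\bigskip
\dproof
Fix a fine sequence. Sums over $I$ run over the cells of a partition, and limits are taken along the sequence. For families in a Hilbert space we write
$$\xi_I\approx\xi'_I\quad\text{if}\quad\sum_I\|\xi_I-\xi'_I\|^2\to0 .$$
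Since $\sum_I|I|=T$, this holds if $\|\xi_I-\xi_I'\|^2=o(|I|)$ uniformly in $I$. Steps 1--5 describe the state of $u^I$ up to $\approx$; they use neither (a) nor (b).

\step{Step 1: Integration over one cell.}
Put $S_I=I\times\EC$ and $E^I=E[\,\cdot\mid\FC_{S\setminus S_I}]$. Let $V_1$ be a separable Hilbert space. For $\xi\in L^2(P;V_1)$,
\begin{equation}\label{small}
\sup_{|I|\le\varepsilon}\|\xi-E^I\xi\|_{L^2}\to0\quad\text{as }\varepsilon\to0 .
\end{equation}
By density it suffices to check this when $\xi$ is a Lipschitz function of finitely many variables $M(w)$. In that case compare $\xi$ with the same function of the variables $M(w\one_{S\setminus S_I})$. For bounded $\xi$, \eqref{small} then holds in $L^4$ as well.

For $\eta^s=w(s)\xi$, with $w\in L^2(S)$, we define $\Gamma_I\eta=M(w\one_{S_I})E^I\xi$. (Such terms appear in the Riemann sums for the Skorohod integral in \cite{NP}.) The two factors are independent. Therefore $\Gamma_I$ extends to a linear map on $L^2(S\times\Omega;V_1)$ with
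\begin{equation}\label{iso}
E|\Gamma_I\eta|^2=\int_{S_I}E|E^I\eta^s|^2ds .
\end{equation}
By \eqref{small} and dominated convergence,
\begin{equation}\label{iso2}
\sum_I\|\Gamma_I\eta\|^2\le\|\eta\|^2,\qquad\sum_I\|\Gamma_I\eta\|^2\to\|\eta\|^2 .
\end{equation}
Since $\FC_D$ is generated by $\FC_{D\cap S_I}$ and $\FC_{D\setminus S_I}$, independence also gives, first for $\eta=w\xi$ and then in general,
\begin{equation}\label{cond}
E[\Gamma_I\eta\mid\FC_D]=\Gamma_I\big(\one_D\,E[\eta\mid\FC_D]\big).
\end{equation}
Below, a bullet marks the shock variable on which $\Gamma_I$ acts.

\step{Step 2: Nonlinear functions.}
Let $G$ and $R$ be as in \eqref{shift}, defined on $V_1$, with $G$ Hilbert space valued and differentiable. Suppose that $G$ and $\nabla R$ have deterministic Lipschitz constants and that $R$ is $C^2$ on finite-dimensional subspaces. We claim that for all $\eta\in L^2(S\times\Omega;V_1)$
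\begin{equation}\label{chain}
G(\Gamma_I\eta)\approx\Gamma_I\big(G^\bullet(\eta^\bullet)\big),\qquad\sum_IE[R(\Gamma_I\eta)]\to\int_SE[R^{[s]}(\eta^s)]ds .
\end{equation}
Both $R$ and $R^{[s]}$ satisfy
\begin{equation}\label{Rlip}
|R(\vt)-R(\vt')|\le C(|\vt|+|\vt'|)|\vt-\vt'| .
\end{equation}
By \eqref{iso2} it is therefore enough to prove \eqref{chain} on a dense set. We take $\eta=\eta'+\eta''$. Here $\eta'=\sum_lw_l\xi_l$ is a finite sum with $w_l,\xi_l$ bounded and $w_l$ supported by the Brownian shocks. The part $\eta''$ is bounded and supported by $[0,T]\times\EC_0$, where $\EC_0\subseteq\RB_0$ and $\nu(\EC_0)<\infty$.

The Gaussian vector $M_I=(M(w_l\one_{S_I}))_l$ has $L^4$ norm $O(|I|^{1/2})$. By H\"older's inequality and \eqref{small},
\begin{equation}\label{BI}
\Gamma_I\eta'\approx B_I\eta':=\sum_lM(w_l\one_{S_I})\xi_l .
\end{equation}
Let $\Omega_I$ be the event that $N$ has exactly one point $s$ in $I\times\EC_0$. For a field $\chi$ supported by $[0,T]\times\EC_0$, put $N_I\chi=\chi^s(\omega-s)$ on $\Omega_I$ and $N_I\chi=0$ elsewhere. If $\chi$ is integrable, \eqref{mecke} gives
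\begin{equation}\label{NI}
E[N_I\chi]=\int_{I\times\EC_0}E\big[\one_{\{N(I\times\EC_0)=0\}}\chi^s\big]ds .
\end{equation}
We assert that for square integrable $\chi$
\begin{equation}\label{NI2}
\Gamma_I\chi\approx N_I\chi .
\end{equation}
Applying \eqref{NI} to $|\chi|^2$ gives $\sum_I\|N_I\chi\|^2\le\|\chi\|^2$, so we may assume $\chi=w\xi$ with bounded factors. By \eqref{NI} and \eqref{small}, $N_I(w\xi)\approx N_I(wE^I\xi)$. The latter equals $(N_Iw)E^I\xi$, because $E^I\xi$ does not depend on the points in $S_I$. Finally
$$N_Iw-M(w\one_{S_I})=\int_{S_I}w\,ds-\one_{\{N(I\times\EC_0)\ge2\}}\int_{S_I}w\,dN$$
has second moment $O(|I|^2)$. This proves \eqref{NI2}.

Write $\beta=B_I\eta'$ and $\beta'=N_I\eta''$, so that $\Gamma_I\eta\approx\beta+\beta'$ and $|\beta'|\le C\one_{\Omega_I}$. Then
$$|G(\beta+\beta')-G(\beta)-G(\beta')|+|R(\beta+\beta')-R(\beta)-R(\beta')|\le C|\beta|\one_{\Omega_I}.$$
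As $P(\Omega_I)=O(|I|)$, H\"older's inequality shows that the first two moments of the right side are $O(|I|^{5/4})$. So $\beta$ and $\beta'$ can be treated separately.

By \eqref{shift} we have exactly $G(\beta')=N_I(G^\bullet(\eta''))$ and $R(\beta')=N_I(R^{[\bullet]}(\eta''))$. The jump part of \eqref{chain} thus follows from \eqref{NI2} and \eqref{NI}.

For the Brownian part, Taylor's formula on the span of the $\xi_l(\omega)$ gives
$$|G(\beta)-DG(0)\beta|\le\epsilon(|M_I|)|M_I|,\qquad|R(\beta)-\tfrac12D^2R(0)(\beta,\beta)|\le\epsilon(|M_I|)|M_I|^2,$$
where $\epsilon(r)=\epsilon(\omega,r)$ is uniformly bounded and decreases to $0$ as $r\downarrow0$. For every $r>0$ we have $E[\epsilon(|M_I|)^4]\le E[\epsilon(r)^4]+CP(|M_I|>r)$, so the left side tends to $0$ with $|I|$. Hence the second moment of the first error and the first moment of the second error are $o(|I|)$. By \eqref{BI}, applied with $DG(0)\xi_l$ in place of $\xi_l$, we get $DG(0)\beta\approx\Gamma_I(G^\bullet(\eta'))$. Finally, let $\chi=D^2R(0)(\xi_l,\xi_{l'})$, a bounded variable. Replacing $\chi$ by $E^I\chi$ and using independence,
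$$E\big[\chi\,M(w_l\one_{S_I})M(w_{l'}\one_{S_I})\big]=E[\chi]\int_{S_I}w_lw_{l'}ds+o(|I|).$$
Summing over $l,l'$ and $I$ completes the proof of \eqref{chain}.

\step{Step 3: The response system as a fixed point equation.}
Let $\SB'$ be the Hilbert space of pairs $\theta=(\theta^0,\theta^\bullet)$, where $\theta^0$ is a square integrable predictable $V$-valued process, $\theta^\bullet\in L^2(S;\SB)$, $\theta^s(t)=0$ for $t<\tau$, and $\theta^s$ has initial coordinate $Y_0=0$. Define $\IB'$ similarly, with elements $\phi^0=(b^0,\sigma^0,g^0)$ and $\phi^s=(b^s,\sigma^s,g^s,h^s)$.

Let $F'(\theta)\in\IB'$ have the components
$$(\tilde b,\tilde\sigma,\tilde g)(t,\theta^0(t),v(t)),\qquad(\tilde b^s,\tilde\sigma^s,\tilde g^s)(t,\theta^s(t)),\qquad\tilde h^s(x^s_T).$$
The map $F'$ is Lipschitz. Let $\LC'\phi$ be the solution of \eqref{resp1}--\eqref{resp2} with the coefficients replaced by $\phi^s$ and with $x^s(\tau)=\sigma^0(\tau)(e)$. Then $\LC':\IB'\to\SB'$ is linear and bounded, and the response system is $\theta=\LC'F'(\theta)$.

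Define $\TC_I:\SB'\to\SB$ by
$$\TC_I\theta(t)=\one_I(t)\theta^0(t)+\one_{I^c}(t)\Gamma_I\theta^\bullet(t),$$
with terminal coordinate $\Gamma_Ix^\bullet_T$ and initial coordinate $0$. This process is adapted by \eqref{cond}. We define $\TC_I:\IB'\to\IB$ in the same way. The set $\bigcup_II\times I$ has measure at most $T\max|I|$, so \eqref{iso} gives
\begin{equation}\label{diag}
\one_I(\cdot)\Gamma_I\theta^\bullet(\cdot)\approx0\quad\text{in }L^2(dt\times P).
\end{equation}
Together with \eqref{iso2} this yields
\begin{equation}\label{iso3}
\sum_I\|\TC_I\theta\|^2\le\|\theta\|^2,\qquad\sum_I\|\TC_I\theta\|^2\to\|\theta\|^2 .
\end{equation}
Furthermore
\begin{equation}\label{FT}
F(\hT+\TC_I\theta,u^I)-F(\hT,\hu)\approx\TC_IF'(\theta).
\end{equation}
Indeed, at times $t\in I$ the two sides coincide. At the other times, and for the terminal coordinate, we apply \eqref{chain}. We may integrate in $t$ because the sum of the squared errors is at most $C\int_SE|\theta^s(t)|^2ds$.

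\step{Step 4: The linear part.}
We show that for $\phi\in\IB'$
\begin{equation}\label{LT}
\LC\TC_I\phi\approx\TC_I\LC'\phi .
\end{equation}
The basic relations, for fixed $t$, are
\begin{align}
\int_0^t\TC_Ib(r)dr&\approx\Gamma_I\Big(\int_0^tb^\bullet(r)dr\Big),\label{leb}\\
\int_0^t\TC_I\sigma(r)dM(r)&\approx\Gamma_I\Big(s\mapsto\one_{\{\tau\le t\}}\sigma^0(\tau)(e)+\int_0^t\sigma^s(r)dM(r)\Big).\label{sto}
\end{align}
In both, the sum of the squared errors is at most $C\|\phi\|^2$. Hence it suffices to verify them on a set with dense span, and they then hold also in $L^2(dt\times P)$.

Relation \eqref{leb} follows from \eqref{diag} and from $\sum_IE(\int_I|b^0|dr)^2\le\max|I|\,\|b^0\|^2$. In \eqref{sto} we may take $t=T$, by cutting off the integrands at $t$. Fix $t_1\in[0,T]$, a bounded $\FC_{t_1}$-measurable $\xi$, and $w,w'\in L^2(S)$ supported before and after $t_1$, respectively. The following two kinds of integrands have dense span.

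If $\sigma^0=w'\xi$ and $\sigma^\bullet=0$, the two sides of \eqref{sto} differ by $(\xi-E^I\xi)M(w'\one_{S_I})$. The first factor is $\FC_{t_1}$-measurable, so the second moment is $\|\xi-E^I\xi\|^2\int_{S_I}|w'|^2ds$. The sum over $I$ tends to $0$ by \eqref{small}.

If $\sigma^0=0$ and $\sigma^s=w(s)w'\xi$, both sides are equal to $M(w\one_{S_I})\,E^I\xi\,M(w'\one_{S\setminus S_I})$. This proves \eqref{sto}.

Now put $\Theta_I=\LC\TC_I\phi$ and $\theta=\LC'\phi$. Relations \eqref{leb}, \eqref{sto} and \eqref{diag} give \eqref{LT} for the component $X$ and for $X(T)$. For the backward components,
\begin{align*}
Y_I(0)+\int_0^TZ_IdM&=\Gamma_Ih^\bullet+\int_0^T\TC_Ig\,dr\approx\Gamma_I\Big(h^\bullet+\int_0^Tg^\bullet dr\Big)\\
&=\Gamma_I\Big(s\mapsto z^0(\tau)(e)+\int_0^Tz^sdM\Big)\approx\int_0^T\TC_Iz\,dM .
\end{align*}
By the It\^o isometry, $Y_I(0)\approx0$ and $Z_I\approx\TC_Iz$. Inserting this in
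$$Y_I(t)=Y_I(0)-\int_0^t\TC_Ig\,dr+\int_0^tZ_IdM$$
and using \eqref{leb}, \eqref{sto} and \eqref{diag} again, we obtain $Y_I\approx\TC_Iy$.

Forecasting is a contraction in $L^2(dt\times P)$. So by \eqref{diag}, and by \eqref{cond} with $D=\{\rho_j\le t\}$,
$$A_{j,I}(t)\approx E\big[\one_I(t+\delta_j)\xi^0_j(t+\delta_j)+\Gamma_I\xi_j^\bullet(t+\delta_j)\mid\HC^j_t\big]=\one_I(t+\delta_j)a^0_j(t)+\Gamma_Ia_j^\bullet(t)$$
in that space. Here $a^0_j(t)=0$ unless $\Xi_j=Z$ and $t\le T-\delta_j$. Since the partitions are fine, $\one_I(t+\delta_j)$ may be replaced by $\one_I(t)$. This proves \eqref{LT}.

\step{Step 5: Solvability of the response system and expansion of the state.}
Let $\theta,\theta'\in\SB'$. Apply \eqref{stab}, with $k=2$, to the controls $u^I$ and the states $\hT+\TC_I\theta$ and $\hT+\TC_I\theta'$. Passing to the limit by \eqref{iso3}, \eqref{FT} and \eqref{LT}, we get
\begin{equation}\label{stab2}
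\|\theta-\theta'\|\le C\big\|\theta-\theta'-\kappa\LC'\big(F'(\theta)-F'(\theta')\big)\big\|,\qquad\kappa\in[0,1].
\end{equation}
By Lemma \ref{cont} the response system has a unique solution $\theta$.

Let $\Theta^I$ be the state of $u^I$ and $\tT^I=\Theta^I-\hT$. Apply \eqref{stab} with $\kappa=1$ to $\Theta^I$ and $\hT+\TC_I\theta$. In view of \eqref{fix},
$$\|\tT^I-\TC_I\theta\|\le C\big\|\TC_I\theta-\LC\big(F(\hT+\TC_I\theta,u^I)-F(\hT,\hu)\big)\big\| .$$
The vector on the right is $\approx\TC_I(\theta-\LC'F'(\theta))=0$. Therefore
\begin{equation}\label{expansion}
\tT^I\approx\TC_I\theta .
\end{equation}

\step{Step 6: The first variation.}
Put $\bar\theta=\sum_I\one_I\tT^I$. Summing \eqref{exact} over the cells gives
\begin{align}\label{sum}
\sum_I\big(J(u^I)-J(\hu)\big)={}&E\int_0^TW(t,\bar\theta(t),v(t))dt+\sum_IR_0(\tilde Y^I(0))\nonumber\\
&+\sum_IE\Big[\int_0^TR(t,\one_{I^c}(t)\tT^I(t))dt+R_T(\tilde X^I(T))\Big].
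\end{align}
By \eqref{expansion}, $\bar\theta\to\theta^0$ in $L^2(dt\times P)$. The process $W(\cdot,0,v)$ is integrable, and $|\nabla W(t,\vt,v(t))|$ is at most $C|\vt|$ plus a square integrable process. So the first term converges to $E\int_0^TW(t,\theta^0,v)dt$. The second term is bounded in absolute value by $C\sum_I|\tilde Y^I(0)|^2$, which tends to $0$.

For the third term, note that $\one_{I^c}\tT^I\approx\Gamma_I\theta^\bullet$ and $\tilde X^I(T)\approx\Gamma_Ix^\bullet(T)$. In case (a), it follows from \eqref{Rlip}, \eqref{chain} and dominated convergence in $t$ that
\begin{equation}\label{Rlim}
\sum_IE\int_0^TR(t,\one_{I^c}\tT^I)dt\to\int_SE\int_\tau^TR^{[s]}(t,\theta^s(t))dt\,ds,
\end{equation}
with an absolutely convergent integral, and likewise for $R_T$. This proves (i) in case (a). The argument applies to every $R(t,\cdot)$ which satisfies the hypotheses of Step 2 uniformly in $t$, adapted or not.

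Now assume (b). By Theorem \ref{exist} all states lie in $\SB_4$. Apply \eqref{stab}, with $k=4$ and $\kappa=1$, to the families $(u^I)$, $(\Theta^I)$ and $(\hT)$. The inputs $F(\hT,u^I)-F(\hT,\hu)$ have no terminal part and have disjoint supports in time. Hence, by Lemma \ref{bounded},
\begin{equation}\label{L4}
\|(\tT^I)_I\|_4\le C\|F(\hT,v)-F(\hT,\hu)\|_4,
\end{equation}
uniformly in the partition. Let $\Lambda=\sup_t(|p(t)|+|\lambda(t)|)$, which is in $L^2(P)$. For $i\ge1$, let $R_{(i)}$ be obtained from $R$ by replacing $p,\lambda$ by $0$ on $\{\Lambda>i\}$ and $q(t)$ by $0$ on $\{|q(t)|>i\}$. Then \eqref{Rlim} holds for $R_{(i)}$. By (b), the Taylor remainder of $\sigma$ depends only on $\vt^\circ$, so
$$|R-R_{(i)}|\le CQ_i,\qquad Q_i(t,\vt)=\Lambda\one_{\{\Lambda>i\}}|\vt|^2+|q(t)|\one_{\{|q(t)|>i\}}|\vt^\circ|^2 .$$
By the Cauchy--Schwarz inequality and \eqref{L4},
$$\sum_IE\int_0^TQ_i(t,\tT^I(t))dt\le\varepsilon_i,$$
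where $\varepsilon_i\to0$ does not depend on the partition. Apply \eqref{Rlim} to $Q_i$ with its two weights capped at a constant, and let the constant increase to $\infty$. This gives
$$\int_SE\int_\tau^TQ_i^{[s]}(t,\theta^s(t))dt\,ds\le\varepsilon_i .$$
We also have $|R^{[s]}-R_{(i)}^{[s]}|\le CQ_i^{[s]}$, by scaling for Brownian shocks and by substitution for jump shocks. So the integral in \eqref{Rlim} converges absolutely, and replacing $R$ by $R_{(i)}$ changes each side by at most $C\varepsilon_i$. Thus \eqref{Rlim} holds. The term $R_T$ is handled in the same way, with $\Lambda\one_{\{\Lambda>i\}}|x|^2$ in place of $Q_i$. This proves (i).

\step{Step 7: The maximum conditions.}
If $\hu$ is optimal, each term on the left of \eqref{variation} is nonpositive, which gives (ii).

Let $v_O$ be equal to $v$ on $O$ and to $\hu$ elsewhere. In (iii) we take for $O$ any deterministic $\delta$-periodic Borel set. In (iv) we take any $\GB$-progressive set. In both cases the pair $\one_O\theta^0$, $\one_O(\tau)\theta^s$ solves the response system for $v_O$. Indeed, the coefficients in \eqref{resp1} vanish at $0$, and $\tilde\sigma(\tau,0,\hu(\tau))=0$. The factor $\one_O(\tau)$ is $\FC_\tau$-measurable, and it is $\HC^j_t$-measurable whenever $\rho_j(s)\le t$. The equation for $a^0_j$ is preserved by periodicity in (iii), and it reads $a^0_j=0$ in (iv).

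By uniqueness, $\KC(\tau;v_O)=\one_O(\tau)\KC(\tau;v)$. The choice $O=\emptyset$ gives $\KC(\tau;\hu)=0$. By (ii) we have $E\int_0^T\one_O(\tau)\KC(\tau;v)d\tau\le0$ for all such $O$, and (iii) and (iv) follow.
\fproof

\begin{remark}\rm
We compare the result with \cite[Theorem 3.2]{OS}.

If $\sigma$ does not depend on $u$, then $\theta=0$, and \eqref{pointwise} says that $\hu$ maximizes the ordinary conditional Hamiltonian.

Next let $U$ be an open set in a Euclidean space, and suppose that our smoothness assumptions hold jointly in $(\vt,u)$. Let $v=\hu+r\beta\in\AC$ for small $|r|$, with $\beta$ bounded. In case (b), suppose also that the right side of \eqref{L4} is $O(r)$. Then $\|\theta\|=O(r)$ by \eqref{stab2}. The remainder terms in \eqref{K} contribute $O(r^2)$ by the bounds of Step 6, and a first order expansion of $W$ gives
$$E\int_0^T\KC(\tau;v)d\tau=r\,E\int_0^T\langle\nabla_uH(t,\hT,\hu),\beta\rangle dt+o(r).$$
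So (ii) implies the critical point condition.

Finally, (i) and (ii) need only the admissibility of the controls $u^I$, and the cells constructed above are finite unions of intervals closed on the left. These two parts therefore apply also to c\`adl\`ag controls.
\end{remark}

\begin{remark}\rm
Part (i) fails for general forecasting filtrations. Let $T=2$, $dX=u\,dB$, $X(0)=0$, $A(t)=E[X(t)\mid\HC_t]$ and $J(u)=E\int_0^2A(t)^2dt$. Let $\HC_t$ be trivial for $t<1$. For $t\ge1$ let it be generated by the Wiener integrals of the Haar functions on $[0,1]$ of even level $l$, where level $l$ contains $2^l$ functions. Take $\hu=0$, $v=1$ and dyadic cells of length $2^{-i}$. The sum in \eqref{variation} is $2^{-i}\sum_{l<i,\ l\text{ even}}2^l$, which has the two limit points $1/3$ and $2/3$.
\end{remark}

\section{Existence, uniqueness and stability}\label{sec4}

In this section we prove the solvability statements used above and give conditions on the coefficients which imply stability. The arguments adapt standard ones for forward-backward SDEs; see \cite{HP,PW,HJX}.

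\begin{lemma}\label{bounded}
For $k=2,4$ we have $\|\LC\phi\|_k\le C\|\phi\|_k$ for every finite family of inputs, with $C$ depending only on $T$ and $\ell$. Moreover, the contribution of $Y$, $Z$ and their forecasts on $[t,T]$ to the norm of $\LC\phi$ is at most $C\,l(t)$, where
$$l(t)=\Big\||h|+\int_t^T|g(r)|dr\Big\|_{L^k(P)} .$$
\end{lemma}

\dproof
We take $k=4$; for $k=2$ the It\^o isometry and Jensen's inequality suffice. Let $\mathcal M=\int\sigma\,dM$. The Burkholder--Davis--Gundy inequalities hold with constants independent of the dimension, and $[\mathcal M]_T-\langle\mathcal M\rangle_T$ has second moment $E\int\!\!\int|\gamma|^4d\nu\,dt$. This bounds $E|X(t)|^4$ by $C\|\phi\|_4^4$.

By Jensen's inequality $\|Y(r)\|_{L^4}\le l(t)$ for $r\ge t$, and hence $\|\int_t^TZ\,dM\|_{L^4}\le2l(t)$. Now recall that the terminal value of the compensator of an increasing process has $L^2$ norm at most twice that of the terminal value of the process. Applied to the quadratic variation of $\int_t^\cdot Z\,dM$, this gives $E(\int_t^T|Z|^2dr)^2\le Cl(t)^4$.

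Forecasts of $X$ and $Y$ are bounded by Jensen's inequality. For forecasts of $Z$ we use the inequality just recalled in the form
$$E\Big(\int_t^TE[\chi(r)\mid\HC^j_r]dr\Big)^2\le4E\Big(\int_t^T\chi(r)dr\Big)^2,\qquad\chi(r)=|Z(r+\delta_j)|^2 .$$
Since $\delta_j\ge0$ for forecasts of $Y$ and $Z$, only values on $[t,T]$ are involved.
\fproof

\begin{lemma}\label{cont}
Let $\Psi$ be a Lipschitz map of a Banach space into itself such that
$$\|x-x'\|\le C\|x-x'-\kappa(\Psi(x)-\Psi(x'))\|$$
for all $x,x'$ and all $\kappa\in[0,1]$. Then $\mathrm{Id}-\Psi$ is bijective.
\end{lemma}

\dproof
Suppose $\mathrm{Id}-\kappa\Psi$ is bijective, as it is for $\kappa=0$. Its inverse is $C$-Lipschitz. So $x\mapsto(\mathrm{Id}-\kappa\Psi)^{-1}(y+(\kappa'-\kappa)\Psi(x))$ is a contraction for every $y$ if $|\kappa'-\kappa|\,C\,\mathrm{Lip}(\Psi)<1$, and then $\mathrm{Id}-\kappa'\Psi$ is bijective. We reach $\kappa=1$ in finitely many steps.
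\fproof

\begin{theorem}\label{exist}
If the system is $k$-stable, then \eqref{fwd}--\eqref{fc} has a unique solution in $\SB_k$ for every $u\in\AC$. If it is $2$-stable, then the adjoint system \eqref{adj}--\eqref{alpha} has a unique solution with $\alpha\in\SB$.
\end{theorem}

\dproof
The first statement is Lemma \ref{cont} applied to \eqref{fix}. By dominated convergence, $F(\cdot,\hu)$ has a bounded G\^ateaux derivative $DF:\SB\to\IB$ at $\hT$. Taking difference quotients in \eqref{stab}, we see that Lemma \ref{cont} applies to $\LC\,DF$. Hence $\mathrm{Id}-\LC\,DF$ is invertible, and so is its adjoint. By \eqref{dual}, the adjoint system is the equation $\alpha=(DF)^*\LC^*\alpha+(\nabla f,\nabla\varphi,\nabla\psi)$.
\fproof

Let $\vt^-$ consist of $x$ and the $a_j$ with $\Xi_j=X$ and $\delta_j\le0$. Let $\vt^+$ consist of the other components of $\vt$. These are the variables through which the future acts on the forward equation.

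\begin{theorem}\label{criteria}
There is $\varepsilon_0\in(0,1]$, depending only on $C_0$, $T$ and $\ell$, such that the following holds.
\begin{itemize}
\item[(i)] (Weak coupling) If $b$ and $\sigma$ are $\varepsilon_0$-Lipschitz in $\vt^+$, the system is $2$-stable.
\item[(ii)] Suppose in addition that $F(0,u)\in\IB_4$ for all $u\in\AC$, and that
$$|\gamma(t,\vt_1,u)(\zeta)-\gamma(t,\vt_2,u)(\zeta)|\le\bar\gamma(\zeta)\big(|\vt_1^--\vt_2^-|+\varepsilon_0|\vt_1^\circ-\vt_2^\circ|\big)$$
with $\|\bar\gamma\|_{L^4(\nu)}\le C_0$. Then the system is also $4$-stable. If moreover $\sigma$ has the form in (b) of Theorem \ref{main}, that theorem applies to every $\hu\in\AC$.
\item[(iii)] (Monotonicity) Suppose that there are $c_0>0$ and an $m\times n$ matrix $\mathsf G$ with the following property. For all $u\in\AC$, $\Theta\in\SB$ and $\bT\in\LC\IB$, the increment $(\bar b,\bar\sigma,\bar g,\bar h)=F(\Theta+\bT,u)-F(\Theta,u)$ satisfies
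\begin{align*}
E\Big[\int_0^T\big(\langle\mathsf G\bar b,\bar Y\rangle+\langle\mathsf G\bar\sigma,\bar Z\rangle&-\langle\bar g,\mathsf G\bar X\rangle\big)dt-\langle\bar h,\mathsf G\bar X(T)\rangle\Big]\\
&\le-c_0E\Big[\int_0^T|\bar X|^2dt+|\bar X(T)|^2\Big].
\end{align*}
Then the system is $2$-stable, with no smallness condition.
\end{itemize}
\end{theorem}

\dproof
Let $k=4$ in (ii) and $k=2$ otherwise. In each case $F(\cdot,u)$ is Lipschitz from $\SB_k$ to $\IB_k$, also on families and with a constant independent of their size.

\step{Step 1: Reduction.}
Let $\Upsilon$ be the vector inside the norm on the right of \eqref{stab}, and put $\bT=\Theta-\Theta'-\Upsilon$. Then
\begin{equation}\label{red}
\bT=\LC\phi,\qquad\phi=\kappa\big(F(\Theta'+\bT,u)-F(\Theta',u)\big)+\phi_0,
\end{equation}
where $\phi_0=\kappa(F(\Theta,u)-F(\Theta-\Upsilon,u))$ satisfies $\|\phi_0\|_k\le C\|\Upsilon\|_k$. So it suffices to show that \eqref{red} implies $\|\bT\|_k\le C\|\phi_0\|_k$.

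\step{Step 2: The backward equation.}
Put
$$\beta=\Big(E\Big[\int_0^T|\bar X|^kdt+|\bar X(T)|^k\Big]\Big)^{1/k}+\|\phi_0\|_k,$$
and let $l(t)$ be as in Lemma \ref{bounded} for the input $\phi$. By that lemma and the Lipschitz property of $g$, the driver in $\phi$ has norm at most $C(l(t)+\beta)$ in $L^k(\Omega;L^2[t,T])$. Hence
$$l(t)\le l(t')+C\sqrt{t'-t}\,(l(t)+\beta)\quad\text{for }t<t',\qquad l(T)\le C\beta .$$
Going backwards in steps with $C\sqrt{t'-t}\le1/2$, we get $l(0)\le C\beta$. Therefore
\begin{equation}\label{back}
\|\bT\|_k\le C\beta .
\end{equation}

\step{Step 3: The forward equation.}
In cases (i) and (ii), the estimate of $X$ in the proof of Lemma \ref{bounded}, applied on $[0,t]$, gives
$$E|\bar X(t)|^k\le C\int_0^tE|\bar X(r)|^kdr+C\varepsilon_0^k\|\bT\|_k^k+C\|\phi_0\|_k^k .$$
Here we used that the forecasts in $\vt^-$ involve only present and past values of $\bar X$. By Gronwall's lemma $\beta\le C\varepsilon_0\|\bT\|_k+C\|\phi_0\|_k$. For small $\varepsilon_0$, \eqref{back} gives the required bound.

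In case (iii), the It\^o formula for $\langle\mathsf G\bar X,\bar Y\rangle$ shows that the left side of the monotonicity condition vanishes when $(\bar b,\bar\sigma,\bar g,\bar h)$ is replaced by $\phi$. Thus
$$\kappa c_0E\Big[\int_0^T|\bar X|^2dt+|\bar X(T)|^2\Big]\le C\|\phi_0\|\,\|\bT\| .$$
With \eqref{back} this gives the bound when $\kappa$ is bounded away from $0$. For small $\kappa$ it follows from $\|\bT\|\le C\kappa\|\bT\|+C\|\phi_0\|$.
\fproof

\section{Applications}\label{sec5}

We give two examples in which the response system can be solved explicitly. In both, $n=m=d=1$ and the dynamics is affine in the state, so condition (a) of Theorem \ref{main} holds.

\subsection{Risk taking under self-fulfilling forecasts}\label{sec5.1}

Let $X(t)$ be the capital of a firm and $Y(t)=E[X(T)\mid\FC_t]$ its value, with $Y=0$ after $T$. Analysts observe the noise with a lag $t_0\ge0$, and their forecast attracts or repels capital:
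\begin{equation}\label{ex1}
dX(t)=\beta A(t)dt+u(t)\varsigma\,dM(t),\qquad A(t)=E[Y(t+\delta)\mid\FC_{(t-t_0)^+}].
\end{equation}
Here $0<\delta<T$, $|\beta|(T-\delta)<1$, and $\varsigma$ is a unit vector of $L^2(\mu)$. A manager with a convex bonus chooses a $\GB$-progressive exposure $u(t)\in[-1,1]$ to maximize
\begin{equation}\label{ex1J}
J(u)=E\Big[X(T)^2-c\int_0^Tu(t)^2dt\Big],\qquad c>0 .
\end{equation}

Equation \eqref{red} gives $\bar X(T)=\kappa^2\beta\int_0^{T-\delta}E[\bar X(T)\mid\HC_t]dt$ up to a term of norm at most $C\|\phi_0\|$. This bounds $\bar X(T)$, and then $\bar Y,\bar Z,\bar A,\bar X$ in turn. So the system is $2$-stable. The disclosure time is $\rho=\tau+t_0$, and part (iv) of Theorem \ref{main} applies. Define the multiplier
\begin{equation}\label{mult}
\mathsf m(\tau)=\frac1{1-\beta(T-\delta-t_0-\tau)^+}.
\end{equation}
Comparing martingale integrands in \eqref{ex1} at time $T$, we get $Z=\mathsf mu\varsigma$. The adjoint process $p$ is a martingale with
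$$p(T)=2\hX(T)+\beta\int_0^{T-\delta}E[p(t)\mid\HC_t]dt,$$
so in the same way $q=2\mathsf m^2\hu\varsigma$. The response system is solved by $z^s=0$ and
$$y^s(t)=x^s(T)=\mathsf m(\tau)(v(\tau)-\hu(\tau))\varsigma(e),\qquad a^s(t)=\one_{[\tau+t_0,T-\delta]}(t)x^s(T).$$
Since $R=0$ and $R_T(x)=x^2$, we obtain
$$\KC(\cdot;v)=-c(v^2-\hu^2)+2\mathsf m^2\hu(v-\hu)+\mathsf m^2(v-\hu)^2=(\mathsf m^2-c)(v^2-\hu^2).$$
Here $E[X(T)]$ does not depend on the control, so the It\^o isometry gives $J(v)-J(\hu)=E\int_0^T\KC\,d\tau$. Thus \eqref{pointwise} is also sufficient, and we have the following result.

\begin{theorem}
A control is optimal for \eqref{ex1}--\eqref{ex1J} if and only if, $dt\times P$-a.e., $|u(t)|=1$ where $\mathsf m(t)^2>c$ and $u(t)=0$ where $\mathsf m(t)^2<c$, with $\mathsf m$ given by \eqref{mult}.
\end{theorem}

The control $\hu=0$ is a critical point, and even the strict maximizer, of its own Hamiltonian $H$ for all values of the parameters. So a first order condition cannot exclude it. Nor can the reaction $a^s$ of the forecast be left out of the response system. Doing so gives the condition $(1-c)v^2\le0$ at times when $\hu=0$. This accepts the non-optimal control $0$ if $1<c<\mathsf m(0)^2$, and it rejects the optimal control if $\mathsf m(0)^2<c<1$.

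\subsection{A market with volatility forecasts}\label{sec5.2}

Let $T=2\delta$, $\nu=0$, $\GB=\FB$ and $U=[0,1]$. We let the volatility respond to its own forecast:
\begin{equation}\label{ex2}
\begin{cases}
dX(t)=(u(t)+A(t))dB(t), & X(0)=0,\\
dY(t)=Z(t)dB(t), & Y(T)=X(T),\\
A(t)=E[Z(t+\delta)\mid\FC_t],
\end{cases}
\end{equation}
with $Z=0$ after $T$. The performance is
\begin{equation}\label{ex2J}
J(u)=E\Big[X(T)^2-\frac94\int_0^Tu(t)^2dt\Big].
\end{equation}
In \eqref{red} we have $\bar Z=\kappa^2\bar A$ up to a term of norm at most $C\|\phi_0\|$, and $\bar A=0$ on $(\delta,T]$. Estimating first on $(\delta,T]$ and then on $[0,\delta]$ shows that the system is $2$-stable.

For $\hu=0$ the state and the adjoint processes vanish. The response system gives $x^s(T)=z^0(\tau)=v(\tau)+E[z^0(\tau+\delta)\mid\FC_\tau]$. If $v$ is deterministic, with $v_1=v(\tau)$ and $v_2=v(\tau+\delta)$ for $\tau<\delta$, then
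$$\KC(\tau;v)+\KC(\tau+\delta;v)=(v_1+v_2)^2+v_2^2-\tfrac94(v_1^2+v_2^2)=-\tfrac54\big(v_1-\tfrac45v_2\big)^2+\tfrac{11}{20}v_2^2 .$$
This is nonpositive if $v_1v_2=0$, but it equals $1/2$ for $v_1=v_2=1$.

For a general control, put $u_1=u(t)$, $u_2=u(t+\delta)$ and $\bar u_2=E[u_2\mid\FC_t]$. Then
$$J(u)=\int_0^\delta E\big[(u_1+\bar u_2)^2+u_2^2-\tfrac94(u_1^2+u_2^2)\big]dt .$$
If $u$ vanishes outside a fixed interval of length $\delta$, then for a.e.\ $t$ one of $u_1,u_2$ vanishes identically, so $J(u)\le-\frac14E\int_0^Tu^2dt$. For arbitrary $u$, Jensen's inequality gives
$$J(u)\le\int_0^\delta E\big[-\tfrac54(u_1-\tfrac45\bar u_2)^2+\tfrac{11}{20}\bar u_2^2\big]dt\le\tfrac{11}{20}\delta,$$
with equality for $u_1=4/5$ and $u_2=1$. We summarize.

\begin{theorem}
In the problem \eqref{ex2}--\eqref{ex2J}, the control $\hu=0$ is strictly better than every other control which differs from it only on one deterministic interval of length $\delta$. Nevertheless it violates condition (iii) of Theorem \ref{main}. An optimal control is $u^*=4/5$ on $[0,\delta)$ and $u^*=1$ on $[\delta,2\delta]$.
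\end{theorem}

\end{document}
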